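# Optimal Hardness for Robust Influence Maximization and Target Set Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an algorithm for robust influence maximization can gain by exceeding its seed budget. For hyperparametric cascades of fixed dimension, logarithmically more seeds are known to give a constant-factor approximation. We show that for threshold diffusion, and for hyperparametric cascades of high dimension, no polynomial-time algorithm improves on an arbitrary choice of seeds by a factor $n^\epsilon$, unless P = NP.

In particular, Target Set Selection is NP-hard to approximate within $n^{1-\epsilon}$, even on undirected graphs of maximum degree three with thresholds one and two. The earlier bounds were $2^{\log^{1-\epsilon}n}$ under a worst-case assumption and $n^{1/2-\epsilon}$ under a planted dense subgraph conjecture. Our results follow from an $n^{1-\epsilon}$ hardness theorem for the minimum satisfying assignment of a monotone circuit. The reductions are deterministic and do not use the PCP theorem.

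## 1. Introduction

This paper determines the value of extra seeds in two worst-case versions of influence maximization. In the formulation of Kempe, Kleinberg, and Tardos (2003), one selects $k$ nodes of an $n$-node network to start a diffusion that should reach as many nodes as possible. They consider independent cascades with known edge probabilities, and linear thresholds drawn uniformly at random. In both cases the objective is submodular and the greedy algorithm achieves a factor close to $1-1/e$. Robust optimization replaces these distributional assumptions by a worst case over a set of plausible models.

### 1.1 Influence maximization under uncertain probabilities

Given a list of possible probability vectors, maximizing the worst-case influence with $k$ seeds is inapproximable. A constant factor becomes available when the budget grows by the logarithm of the length of the list (Krause et al., 2008; He and Kempe, 2016). It is also available when the output may be a distribution over seed sets, called an *improper* solution (Chen et al., 2017).

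**Hyperparametric models.** Kalimeris, Kaplun, and Singer (2019) consider a continuum of models, in which edge features and an unknown vector $\theta\in\mathbb R^d$ determine all the probabilities. They discretize this family into $n^{O(d)}$ models. This leads to polynomial time for fixed $d$ and to a budget increase of order $d\log n$. Their lower bound, like that of He and Kempe, excludes only a logarithmic increase. Staib and Jegelka (2017) treat high-dimensional uncertainty on bipartite graphs, with divisible budgets.

### 1.2 Influence maximization under uncertain thresholds

Suppose each node becomes active once enough of its neighbors are active, and each threshold is known only up to an interval. The worst case puts all thresholds at their upper ends, so the robust problem is influence maximization with fixed thresholds. Kempe et al. show that this is inapproximable when the budget is strict.

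The benefit of a larger budget is tied to *Target Set Selection*, which asks for the fewest seeds that activate the whole network. Chen (2009) proved hardness within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms. Charikar, Naamad, and Wirth (2016) obtained $n^{1/2-\epsilon}$ from an average-case conjecture on planted dense subgraphs. For the related problem of satisfying a monotone circuit with the fewest true inputs, Dinur and Safra (2004) proved NP-hardness within $2^{\log^{1-o(1)}n}$. These are the strongest earlier bounds that we know of.

Both lines of work lead to the same question:

> *How many extra seeds does an efficient algorithm need in order to compete with the best robust seed set?*

### 1.3 Main result

We show that the answer is $n^{1-o(1)}$ times the budget. For every fixed $\epsilon>0$ we prove the following.

- **Thresholds (Theorem 3).** It is NP-hard to distinguish a network in which $n^\epsilon$ seeds activate everyone from one in which *every* set $S$ activates at most $n^\epsilon|S|$ nodes. This settles the approximability of Target Set Selection up to a factor $n^\epsilon$.
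- **Hyperparametric cascades (Theorem 2).** It is NP-hard to tell whether $n^\epsilon$ seeds robustly reach $n^{1-\epsilon}$ nodes, or every set of $n^{1-\epsilon}$ seeds robustly reaches at most one further node. This holds for the linear and logistic models, on one-step networks where the robust value of a given set is easy to approximate. Here $d$ grows with $n$, and the factor $d$ in the budget increase cannot be replaced by $d^{1-\epsilon}$.
- **Monotone circuits (Theorem 1).** The minimum number of true inputs that satisfy a monotone circuit with $w$ wires is NP-hard to approximate within $w^{1-\epsilon}$.

**Technique.** We encode the partial sums of an NP witness so that a sparse input describes only a short list of sums. A dynamic program restricted to that list can decide whether it contains a witness. The difficulty is to run this program without negations. We store its states in a hash table whose collisions can only turn gates on, and take the AND over a family of hash functions. A true witness survives every collision, while a collision-free table rejects when there is no witness.

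Using expanders so that sparse inputs describe few strings is an idea of Umans (1999), sharpened by Ta-Shma, Umans, and Zuckerman (2007). Their circuits use negation and nondeterminism, which a monotone diffusion does not supply. Self-composition of monotone instances appears in Alekhnovich et al. (2001), and Marx (2013) combines it with perfect hashing to prove parameterized hardness. The new ingredients here are the monotone dynamic program and a network of nearly linear size that stays sound when seeds are placed on its internal gates.

### 1.4 Paper organization

Section 2 fixes the models and parameters. Section 3 constructs the circuits, and Section 4 turns them into hyperparametric cascades. Section 5 proves the lower bound for thresholds. Three routine proofs appear in Appendix A.

## 2. Preliminaries

**Hyperparametric cascades.** Each edge $e$ of a directed graph has features $x_e\in[-1,1]^d$. Given $\theta\in\Theta$, edges are live independently with probabilities $h(\theta^\top x_e)$. The link $h$ is either linear, $h(z)=z$, or logistic, $h(z)=1/(1+e^{-z})$. Let $f_\theta(S)$ be the expected number of nodes reachable from $S$ along live edges, and let
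$$\operatorname{val}(S)=\min_{\theta\in\Theta}f_\theta(S).$$

**Broadcast instances.** A broadcast instance has *senders*, *receivers*, and an edge from every sender to every receiver. All edges leaving a sender $v$ have the same features $x_v$.

A set $S$ is *muted* if some $\theta\in\Theta$ satisfies $\theta^\top x_v\le\tau$ for all senders $v\in S$. Here $\tau=0$ for the linear link and $\tau=-2\lceil\log_2n\rceil$ for the logistic link. Under such a $\theta$, each edge leaving $S$ has probability at most $n^{-2}$, so $\operatorname{val}(S)\le|S|+1$. When $\Theta$ is an explicit polytope, a linear program decides whether $S$ is muted.

**The threshold model.** Each node $v$ of an undirected graph has a threshold $t_v\ge1$. Seeds are active from the start, and $v$ becomes permanently active once $t_v$ of its neighbors are active. We write $\operatorname{val}(S)$ for the final number of active nodes. A set is *closed* if it activates no further node. A process that starts inside a closed set stays inside it.

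*Majority* thresholds are $t_v=\lceil\deg(v)/2\rceil$. They give the robust objective of a model with one hyperparameter, in which every node needs a fraction $\theta\in[1/4,1/2]$ of its neighbors.

**Bi-criteria approximation.** Following Kalimeris et al., for $\alpha,\beta\in(0,1]$ we call $\hat S$ an $(\alpha,\beta)$-approximation if
$$|\hat S|\le k/\beta\qquad\text{and}\qquad \operatorname{val}(\hat S)\ge\alpha\max_{|S|\le k}\operatorname{val}(S).$$
For $\beta\ge1/n$, an arbitrary set of $\min\{n,\lfloor k/\beta\rfloor\}$ nodes achieves $\alpha\beta\ge1/(2n)$.

**Monotone circuits and deficits.** Our circuits have AND and OR gates of arbitrary positive fan-in and no constants. An assignment is identified with its set $Z$ of true inputs. All gates are off on the empty assignment and on under the full assignment.

The *deficit* $D_Z$ measures how far a gate is from being on. An input has deficit $0$ if it is in $Z$ and $1$ otherwise. An OR gate takes the minimum of the incoming deficits, and an AND gate takes their average. A gate is on exactly when its deficit is $0$. Both operations are monotone and commute with multiplication by a positive scalar.

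**The starting problem.** All our reductions start from the following problem, whose hardness is proved in Appendix A.

**Lemma 1.** *Given a power of two $\nu$ and nonempty sets $A_1,\dots,A_\nu\subseteq\mathbb F_2^\nu$ of size at most $7$, it is NP-hard to decide whether one can pick a vector from each set so that the sum is zero. This remains true when $\nu$ must exceed any given constant.*

We call the instance *solvable* if such a choice exists.

**Parameters.** Fix $\epsilon\in(0,1/2)$ and an integer $r\ge60/\epsilon$. Throughout, $\nu$ is sufficiently large in terms of $r$. Set
$$q=\nu^r,\quad b=\nu^{r-2},\quad K=b^r,\quad M=q^{r+1},\quad N=M^r,\quad \Lambda=\nu^{r^2}.$$
All of these are polynomial in $\nu$, and
$$N=\Lambda^{r+1},\qquad (M/K)^r=\Lambda^3,\qquad 2\Lambda\le M<\Lambda^2,\qquad (2\nu q)^r\le\Lambda^2.\tag{1}$$
Each final instance will have size $n\ge N$, and therefore
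$$\Lambda^{60}\le n^\epsilon.\tag{2}$$

## 3. Monotone Circuits

In this section we build a circuit whose gap is nearly its number of inputs. We first show that a sparse assignment describes few vectors (Section 3.1), and then search those vectors monotonically (Section 3.2). Composition makes the gap nearly as large as the whole circuit (Section 3.3).

### 3.1 Sparsity implies short lists

Let $\mathcal V$ be the space of polynomials over $\mathbb F_q$ of degree less than $\nu$. Reading vectors as coefficient lists, we regard each $A_i$ as a subset of $\mathcal V$. Fix an irreducible polynomial $Q$ of degree $\nu$ over $\mathbb F_q$. One can be found in deterministic polynomial time (Shoup, 1990).

For $P\in\mathcal V$ and $y\in\mathbb F_q$, define
$$\gamma_y(P)=\Big((P^{b^i}\bmod Q)(y)\Big)_{i=0}^{r-1}\in\mathbb F_q^r,\qquad \Gamma(P)=\{(y,\gamma_y(P)):y\in\mathbb F_q\}.$$
Thus $\Gamma(P)$ consists of $q$ of the $M$ elements of $\mathbb F_q\times\mathbb F_q^r$.

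Guruswami, Umans, and Vadhan (2009, Theorem 3.3) prove that every $\mathcal T\subseteq\mathcal V$ with $|\mathcal T|\le b^r$ satisfies
$$\Big|\bigcup_{P\in\mathcal T}\Gamma(P)\Big|\ge\big(q-(\nu-1)(b-1)r\big)\,|\mathcal T|.\tag{3}$$
For our parameters the coefficient is at least $q(1-r/\nu)\ge3q/4$.

Since $b$ is a power of two and the field has characteristic two, the encoding is additive, as observed by Cheraghchi (2010):
$$\gamma_y(P+P')=\gamma_y(P)+\gamma_y(P').\tag{4}$$

Given $Z\subseteq\mathbb F_q\times\mathbb F_q^r$, call $P$ *heavy* if $|\Gamma(P)\cap Z|\ge q/2$.

**Lemma 2.** *If $|Z|\le K$, then fewer than $K$ polynomials are heavy.*

*Proof.* For $K$ heavy polynomials, the union in (3) would have at most $|Z|+Kq/2<3qK/4$ elements. ∎

### 3.2 Searching the lists via hashing

**Lemma 3.** *In polynomial time one can construct a monotone circuit $C$ with $M$ inputs, at most $\Lambda^{16}$ wires and depth $O(\log\nu)$, such that:*

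1. *If the instance is solvable, $C$ accepts a set $Z^\star$ with $|Z^\star|\le2\nu q$.*
2. *Otherwise, the output has deficit at least $\nu^{-5}$ on every $Z$ with $|Z|\le K$.*

*Proof.* The inputs are $z_{y,\sigma}$ for $(y,\sigma)\in\mathbb F_q\times\mathbb F_q^r$. Let $\mathbb K$ be the extension of $\mathbb F_q$ of degree $4r$, so that $|\mathbb K|=\Lambda^4$. Each $\omega\in\mathbb K$ gives an additive hash function $P\mapsto P(\omega)$.

**Construction.** Take a complete binary tree with leaves $1,\dots,\nu$, and fix $\omega$. Say that $P$ *matches* the triple $(c,y,\sigma)\in\mathbb K\times\mathbb F_q\times\mathbb F_q^r$ if $P(\omega)=c$ and $\gamma_y(P)=\sigma$.

Each tree node $u$ has three kinds of gates. The gates $U_u$ form a hash table of partial sums, with rows indexed by $c$. The gates $T_u$ test each row against the input, and the gates $W_u$ keep the rows that pass.

At a leaf $i$, the gate $U_i(c,y,\sigma)$ is the OR of all $M$ inputs if some $P\in A_i$ matches $(c,y,\sigma)$. Otherwise it is the AND of all $M$ inputs. These gates stand in for the constants $1$ and $0$.

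At a node $u$ with children $u_0,u_1$, set
$$U_u(c,y,\sigma)=\bigvee_{c',\sigma'}\Big(W_{u_0}(c',y,\sigma')\wedge W_{u_1}(c+c',y,\sigma+\sigma')\Big).$$
At every node, set
$$T_u(c)=\bigwedge_y\bigvee_\sigma\big(U_u(c,y,\sigma)\wedge z_{y,\sigma}\big),\qquad W_u(c,y,\sigma)=U_u(c,y,\sigma)\wedge T_u(c).$$

We build these gates separately for each $\omega$, on the same inputs. The output is the AND, over all $\omega\in\mathbb K$, of the gates $T_{\rm root}(0)$. The number of wires is $O(\nu|\mathbb K|^3M^2)=O(\Lambda^{14}\nu^{2r+1})$, which is at most $\Lambda^{16}$. Each tree level adds constant depth.

**Solvable instances.** Fix a solution, and let $P_u$ be the sum of the chosen vectors at the leaves below $u$. Put $Z^\star=\bigcup_u\Gamma(P_u)$, which has at most $2\nu q$ elements.

Fix any $\omega$. We show by induction from the leaves that $U_u$ and $W_u$ are on at every triple matched by $P_u$. For $U_u$, this follows from the definition at a leaf, and from (4) and the induction hypothesis elsewhere. Since $\Gamma(P_u)\subseteq Z^\star$, the gate $T_u(P_u(\omega))$ is then on, which gives the statement for $W_u$. As $P_{\rm root}=0$, the gate $T_{\rm root}(0)$ is on for every $\omega$, and $C$ accepts.

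**Unsolvable instances.** Fix $Z$ with $|Z|\le K$. Define *candidates* $\mathcal C_u$ and *survivors* $\mathcal S_u$ from the leaves upward:
$$\mathcal C_i=A_i,\qquad \mathcal C_u=\mathcal S_{u_0}+\mathcal S_{u_1},\qquad \mathcal S_u=\{P\in\mathcal C_u:P\text{ is heavy}\}.$$
These sets do not depend on $\omega$. Lemma 2 gives $|\mathcal C_u|\le K^2$. Every candidate at the root is a sum of one vector from each $A_i$, so $0\notin\mathcal C_{\rm root}$.

Call $\omega$ *good* if $P\mapsto P(\omega)$ is injective on $\mathcal C_u\cup\{0\}$ for every $u$. There are fewer than $2\nu$ tree nodes and at most $K^4$ pairs per node. Two distinct members of $\mathcal V$ agree at fewer than $\nu$ points. Hence at most $2\nu^2K^4\le|\mathbb K|/2$ values of $\omega$ are not good.

Fix a good $\omega$. For a node $u$ of height $j$, put $\eta_j=16^{-j}/2$. We prove three statements by induction on $j$.

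- **(a)** If no candidate at $u$ matches $(c,y,\sigma)$, then $D_Z(U_u(c,y,\sigma))\ge\eta_j$.
- **(b)** If no survivor at $u$ has hash $c$, then $D_Z(T_u(c))\ge\eta_j/4$.
- **(c)** If no survivor at $u$ matches $(c,y,\sigma)$, then $D_Z(W_u(c,y,\sigma))\ge\eta_j/8$.

For (a) at a leaf, the gate is the AND of all inputs and has deficit at least $1-K/M\ge1/2$. At an internal node, consider any term of the OR. If survivors at the two children matched both of its triples, their sum would be a candidate matching $(c,y,\sigma)$. So (c) applies to at least one of its two gates, and the term has deficit at least $\eta_{j-1}/16=\eta_j$.

For (b), first suppose that no candidate has hash $c$. By (a), every term $U_u(c,y,\sigma)\wedge z_{y,\sigma}$ has deficit at least $\eta_j/2$, and so does $T_u(c)$.

Otherwise exactly one candidate $P$ has hash $c$, and $P$ is not heavy. For at least half of the values $y$, the input $z_{y,\gamma_y(P)}$ is off. For such a $y$, the term with $\sigma=\gamma_y(P)$ has deficit at least $1/2$, and every other term has deficit at least $\eta_j/2$ by (a). Averaging over $y$ gives (b).

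For (c), if no candidate matches the triple, then (a) gives deficit at least $\eta_j/2$. If a candidate does match, it is not a survivor, and it is the only candidate with hash $c$. Then (b) gives deficit at least $\eta_j/8$. This completes the induction.

No candidate at the root has hash $0$, because $\omega$ is good and $0\notin\mathcal C_{\rm root}$. The root has height $\log_2\nu$, so (b) gives $D_Z(T_{\rm root}(0))\ge\nu^{-4}/8$. Averaging over $\omega$, the output has deficit at least $\nu^{-4}/16\ge\nu^{-5}$. ∎

### 3.3 Amplifying the gap via composition

Let $C_1=C$. Obtain $C_i$ by feeding the outputs of $M$ disjoint copies of $C_{i-1}$ into one copy of $C$, and put $\hat C=C_r$. The inputs of $\hat C$ are indexed by $[M]^r$, so there are $N$ of them. It has at most
$$\Lambda^{16}(1+M+\dots+M^{r-1})\le N\Lambda^{15}$$
wires, and its depth is $O(r\log\nu)<\Lambda$.

**Lemma 4.** *If the instance is solvable, $\hat C$ accepts a set $\hat Z$ of at most $\Lambda^2$ inputs, under which at most $\Lambda^2$ copies of $C$ contain a gate that is on. Otherwise, the output has deficit at least $1/\Lambda$ on every set of at most $N/\Lambda^3$ inputs.*

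*Proof.* In the solvable case take $\hat Z=(Z^\star)^r$, which is accepted by induction on the levels. Only copies at positions in $(Z^\star)^i$, for $0\le i<r$, receive a true input. Both counts are at most $(2\nu q)^r\le\Lambda^2$.

In the unsolvable case we show that $C_i$ has deficit at least $\nu^{-5i}$ whenever $|Z|\le K^i$. For $i=1$ this is Lemma 3. For $i>1$, at most $K$ copies of $C_{i-1}$ contain more than $K^{i-1}$ elements of $Z$. All other copies have deficit at least $\nu^{-5(i-1)}$. Lemma 3, monotonicity and scaling then give the claim. Finally, $K^r=N/\Lambda^3$ and $\nu^{-5r}\ge1/\Lambda$. ∎

The number $w$ of wires of $\hat C$ satisfies $N\le w\le N\Lambda^{15}$. Lemma 4 and (2) therefore give our first theorem.

**Theorem 1.** *For every fixed $\epsilon\in(0,1/2)$, given a monotone circuit with $w$ wires, it is NP-hard to distinguish whether it accepts a set of at most $w^\epsilon$ inputs or rejects every set of at most $w^{1-\epsilon}$ inputs.*

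## 4. Reducing Circuits to Robust Influence Maximization

We now let the hyperparameter represent the deficits. Seeding an input obliges the adversary to keep the deficit of that input small, and it can do so for all seeds only if the circuit rejects them.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$ and one of the following models:*

- *(a) the linear link, with standard basis vectors as features and an explicit polytope $\Theta\subseteq[0,1]^d$;*
- *(b) the logistic link, with $\Theta=[-1,1]^d$.*

*For broadcast instances with $n$ nodes and $d\le n$, it is NP-hard to distinguish the following cases.*

- *Yes: some $S$ with $|S|\le n^\epsilon$ has $\operatorname{val}(S)\ge n^{1-\epsilon}$.*
- *No: every $S$ with $|S|\le n^{1-\epsilon}$ is muted, and hence has $\operatorname{val}(S)\le|S|+1$.*

*Proof.* Both constructions have $Y=N\Lambda^{19}$ receivers, at most $N\Lambda^{16}$ senders, and $d\le Y$. Thus $Y\le n\le2Y$, and (2) gives
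$$n^{1-\epsilon}\le N/\Lambda^3\le Y/\Lambda.$$
A *node of $\hat C$* is an input or a gate, and $a\to g$ denotes a wire.

**The linear link.** Use one coordinate $\theta_g\in[0,1]$ for each node of $\hat C$. Define $\Theta$ by the constraints
$$\theta_g\le\theta_a\ \ (a\to g,\ g\text{ an OR gate}),\qquad \theta_g\le\operatorname*{avg}_{a\to g}\theta_a\ \ (g\text{ an AND gate}),\qquad \theta_{\rm out}\ge1/\Lambda.$$
This polytope contains the all-ones vector. The senders are the inputs of $\hat C$, and the edges of sender $v$ have probability $\theta_v$.

If the instance is solvable, seed $\hat Z$ and take any $\theta\in\Theta$. By induction, each gate $g$ that is on under $\hat Z$ satisfies $\theta_g\le\max_{v\in\hat Z}\theta_v$. So some seed has $\theta_v\ge1/\Lambda$, and $\operatorname{val}(\hat Z)\ge Y/\Lambda$.

If the instance is unsolvable, let $|S|\le n^{1-\epsilon}$ and let $Z$ be the set of senders in $S$. By Lemma 4, the vector $\theta_g=D_Z(g)$ lies in $\Theta$. It vanishes on $Z$, so $S$ is muted.

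**The logistic link.** Introduce a variable $\lambda_g$ for each node of $\hat C$ and one further variable $\lambda_0$. Each variable is the sum of its own group of $\Lambda^3$ coordinates of $\theta$. Let $\xi=1/(2\Lambda^2)$. Create one sender for each of the following linear forms:

- $\lambda_v-\xi\lambda_0$, for each input $v$;
- $\lambda_g-\lambda_a-\xi\lambda_0$, for each wire $a\to g$ into an OR gate;
- $\lambda_g-\operatorname{avg}_{a\to g}\lambda_a-\xi\lambda_0$, for each AND gate $g$;
- the two forms $-\lambda_0$ and $\lambda_0/(2\Lambda)-\lambda_{\rm out}$.

Each form equals $\theta^\top x$ for some $x\in[-1,1]^d$, which we take as the features of its sender.

If the instance is solvable, seed the last two forms and the forms of the inputs in $\hat Z$. Also seed all gate and wire forms in the copies of $C$ that contain a gate that is on under $\hat Z$. By Lemma 4 there are at most $\Lambda^{19}$ seeds.

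Suppose all seeded forms were negative at some $\theta$. Then $\lambda_0>0$. By induction, each node $g$ that is on and has depth $j$ satisfies $\lambda_g<(j+1)\xi\lambda_0$. Hence $\lambda_{\rm out}<\Lambda\xi\lambda_0=\lambda_0/(2\Lambda)$, which makes the last form positive, a contradiction. So under every $\theta$, some seed has edge probabilities at least $1/2$, and the robust value is at least $Y/2$.

If the instance is unsolvable, let $|S|\le n^{1-\epsilon}$ and let $Z$ be the set of inputs whose forms are seeded. Set the coordinates in the group of $\lambda_0$ to $1$, and those in the group of $\lambda_g$ to $D_Z(g)$. By Lemma 4 and the definition of deficits, every seeded form is at most
$$-\xi\Lambda^3=-\Lambda/2\le-2\lceil\log_2n\rceil.$$
Thus $S$ is muted. ∎

The hardness does not come from evaluating a seed set. In model (b), the worst $\theta$ minimizes the convex function $\sum_v\log(1+e^{\theta^\top x_v})$, summed over the seeded senders. In model (a), minimizing $\sum_v\theta_v$ determines the robust value within a factor $1-1/e$. In model (a) even the improper problem is easy, as the next lemma shows (proof in Appendix A).

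**Lemma 5.** *For broadcast instances in model (a) with at least $k$ senders, one can sample in polynomial time from a distribution on sets $\hat S$ of size $k$ such that*
$$\min_{\theta\in\Theta}\mathbb E f_\theta(\hat S)\ge(1-1/e)\max_{|S|\le k}\operatorname{val}(S).$$

In high dimension, therefore, a good improper solution cannot in general be converted efficiently into a good bi-criteria solution.

## 5. Lower Bound for Thresholds

**Theorem 3.** *For every fixed $\epsilon\in(0,1/2)$, given an undirected threshold network with $n$ nodes, it is NP-hard to distinguish the following cases.*

- *Yes: some set of at most $n^\epsilon$ seeds activates all nodes.*
- *No: every seed set $S$ activates at most $n^\epsilon|S|$ nodes.*

*This holds in each of three settings: (i) maximum degree three and thresholds in $\{1,2\}$; (ii) all thresholds equal to two; (iii) majority thresholds.*

We cannot use $\hat C$ directly, since one could simply seed its output. We therefore arrange copies of $C$ in a butterfly with $N$ outputs, and feed those outputs back to the inputs through a second butterfly of AND gates.

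**The gate network.** For $x\in[M]^r$, let $x^{i\to j}$ be $x$ with coordinate $i$ replaced by $j$. The network has a *cell* $(i,x)$ for each layer $0\le i\le2r$ and each $x\in[M]^r$. The output gate of a cell is its *terminal*, also denoted $(i,x)$.

- For $1\le i\le r$, cell $(i,x)$ is a copy of the gates of $C$. Its $j$th input is the terminal $(i-1,x^{i\to j})$.
- For $1\le i\le r$, cell $(r+i,x)$ is the AND of the $M$ terminals $(r+i-1,x^{i\to j})$.
- Cell $(0,x)$ is an AND gate whose only input is $(2r,x)$.

Any gate may be seeded. An unseeded OR gate becomes active when one of its inputs is active, and an unseeded AND gate when all of them are. Each cell has at most $\Lambda^{16}$ gates, and each terminal feeds at most $M$ cells. Every gate is thus incident to at most $\Lambda^{18}$ wires.

**Lemma 6.** *If the instance is solvable, at most $\Lambda^2$ seeds activate all gates. Otherwise, every set of $s$ seeds activates at most $\Lambda^{22}s$ gates.*

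*Proof.* In the solvable case, seed $(0,x)$ for all $x\in(Z^\star)^r$. By induction on $i\le r$, the terminal $(i,x)$ becomes active whenever $x_{i+1},\dots,x_r\in Z^\star$. So all terminals in layer $r$ become active. Layers $r+1,\dots,2r$ follow, and then all of layer $0$. After that, each cell in layers $1,\dots,r$ in turn receives the full assignment, and all its gates become active.

Now let the instance be unsolvable. There are at most $(2r+1)N\Lambda^{16}$ gates, so the bound is immediate if $s>N/(8\Lambda^3)$. It is also immediate if $s=0$. Assume $1\le s\le N/(8\Lambda^3)$, and activate gates one at a time.

Let $s_i$ count the seeds in the cells of layer $i$, and let $a_i$ count the currently active terminals of that layer. We claim that at every moment
$$a_i\le s_i+(M/K)\,a_{i-1}\qquad(1\le i\le r),\tag{5}$$
$$a_i\le s_i+a_{i-1}\qquad(r<i\le2r),\tag{6}$$
$$a_0\,(N-a_r)\le sN.\tag{7}$$

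If a copy of $C$ contains no seed and its terminal is active, then $C$ accepts the set of its active inputs. By Lemma 3 there are more than $K$ of these. Each terminal of the preceding layer feeds $M$ cells, which proves (5). The same count proves (6), since an unseeded AND cell needs all $M$ of its inputs.

For (7), associate with each pair $x,x'\in[M]^r$ the path that starts at $(r,x)$, visits
$$\big(r+i,\ (x'_1,\dots,x'_i,x_{i+1},\dots,x_r)\big)\qquad\text{for }i=1,\dots,r,$$
and ends at $(0,x')$. Each terminal in these layers lies on exactly $N$ of the $N^2$ paths. If a path starts at an inactive terminal and ends at an active one, its first active terminal is an AND gate with an inactive input, and must be a seed. There are $a_0(N-a_r)$ such paths, which proves (7).

Whenever $a_r\le N/2$, inequality (7) gives $a_0\le2s$. Then (5) and (1) give
$$a_i\le(M/K)^r(a_0+s)\le3\Lambda^3s\qquad(0\le i\le r).\tag{8}$$
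Initially $a_r\le s\le N/2$, so (8) holds. If (8) holds before an activation, then after it $a_r\le3\Lambda^3s+1\le N/2$, so (8) holds again. It therefore holds throughout the process.

By (6) and (8), every layer ends with at most $4\Lambda^3s$ active terminals. Each active gate lies in a cell that contains a seed or has an active input. The number of active gates is thus at most
$$\Lambda^{16}\big(s+(2r+1)\cdot4\Lambda^3s\cdot M\big)\le\Lambda^{22}s.\qquad∎$$

It remains to remove the directions and reduce the degrees. This uses standard one-way gadgets of the kind found in Chen (2009). The proof is in Appendix A.

**Lemma 7.** *Consider a gate network in which every gate has positive fan-in and at most $\Delta$ incident wires. In polynomial time one can construct an undirected threshold network, with at least as many nodes as there are gates, such that:*

1. *Every pair (degree, threshold) is one of $(1,1),(2,1),(3,1),(3,2)$.*
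2. *If $s$ seeds activate all gates, then $s$ seeds activate all nodes.*
3. *If every set $S$ of gates activates at most $L|S|$ gates, then every set $S'$ of nodes activates at most $54\Delta^2L|S'|$ nodes.*

*Proof of Theorem 3.* Apply Lemma 7 to the network of Lemma 6, with $\Delta=\Lambda^{18}$ and $L=\Lambda^{22}$. In the solvable case, $\Lambda^2$ seeds activate everything. Otherwise, each set $S$ activates at most $\Lambda^{59}|S|$ nodes. Together with (2), this proves setting (i).

For (ii), add a helper node adjacent to all nodes of threshold one, and set every threshold to two. For (iii), instead join the helper to all nodes of type $(3,1)$ and use majority thresholds. Those nodes now have degree four and threshold two, and the other original nodes keep their thresholds.

In both settings, once the helper is seeded, the original nodes evolve exactly as before. Hence $\Lambda^2+1$ seeds suffice in the solvable case. In the unsolvable case, a nonempty set $S$ activates at most $\Lambda^{59}|S|+1\le\Lambda^{60}|S|$ nodes, since adding the helper to $S$ can only increase the spread. ∎

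**Corollary 1.** *Fix $\delta\in(0,1)$ and assume $\mathrm P\ne\mathrm{NP}$. In each setting of Theorem 3, Target Set Selection has no polynomial-time $n^{1-\delta}$-approximation. In each setting of Theorems 2 and 3, there is no polynomial-time $(\alpha,\beta)$-approximation with $\alpha\beta\ge n^{-1+\delta}$.*

*Proof.* Take $\epsilon=\delta/4$. In Theorem 3, the smallest set that activates all nodes has size at most $n^\epsilon$ in the Yes case and at least $n^{1-\epsilon}$ in the No case. This proves the first statement.

For the second, run the supposed algorithm with $k=\lfloor n^\epsilon\rfloor$. In the Yes case of either theorem, its output satisfies
$$\frac{\operatorname{val}(\hat S)}{|\hat S|}\ge\alpha\beta\,n^{1-2\epsilon}\ge n^{2\epsilon}.$$
For thresholds, this inequality can be checked by simulation and is impossible in the No case. For cascades and large $n$, it implies that $|\hat S|\le n^{1-2\epsilon}$ and that $\hat S$ is not muted. These two conditions can be checked by linear programming, and they cannot both hold in the No case. ∎

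## 6. Conclusion

An arbitrary seed set achieves $\alpha\beta=\Omega(1/n)$. We showed that the exponent in this guarantee is optimal for fixed thresholds and for high-dimensional linear and logistic cascades. The same construction gives the optimal hardness exponent for Target Set Selection and for the minimum satisfying assignment of a monotone circuit. Our circuits reuse gates and have logarithmic depth, so the argument does not give a polynomial gap for monotone formulas or for threshold diffusions with a constant number of rounds.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 1

We reduce from 3SAT. Create a coordinate for each variable and each pair of distinct clauses that both contain it. For clause $i$, the set $A_i$ has one vector for each assignment to its variables that satisfies it. In a coordinate involving clause $i$, this vector holds the value assigned to the corresponding variable. It is zero elsewhere.

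A choice of vectors sums to zero exactly when the local assignments agree on all shared variables. Such a choice exists exactly when the formula is satisfiable. Pad with zero coordinates and with sets $\{0\}$ until both counts equal a sufficiently large power of two. ∎

### A.2 Proof of Lemma 5

Write $\theta_v$ for the probability on the edges of sender $v$, and $Y$ for the number of receivers. Let $\pi$ range over vectors indexed by the senders, with entries in $[0,1]$ and sum $k$. Dualizing the inner minimum turns
$$\rho=\max_\pi\min_{\theta\in\Theta}\sum_v\pi_v\theta_v$$
into a linear program. By a union bound, every set of at most $k$ nodes has robust value at most $k+Y\min\{1,\rho\}$.

Round an optimal $\pi$ by the randomized form of pipage rounding (Ageev and Sviridenko, 2004). That is, repeatedly transfer mass between two fractional coordinates, with mean zero, so that one of them becomes integral. The result is a set $\hat S$ of $k$ senders.

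For each fixed $\theta$, the function $\prod_v(1-\pi_v\theta_v)$ is concave along every such transfer. Therefore
$$\mathbb E\prod_{v\in\hat S}(1-\theta_v)\le\prod_v(1-\pi_v\theta_v)\le e^{-\rho}.$$
It follows that $\mathbb E f_\theta(\hat S)\ge k+Y(1-e^{-\rho})\ge(1-1/e)(k+Y\min\{1,\rho\})$. ∎

### A.3 Proof of Lemma 7

**Construction.** We first build a directed threshold network, in which only in-neighbors count toward a threshold. Replace each gate $g$ by three parts.

- A binary in-tree has one leaf for each incoming wire. Its leaves have threshold one. Each internal node has two children, and has threshold two if $g$ is an AND gate and one otherwise.
- A node $v_g$ of threshold one receives an arc from the root of the in-tree.
- If $g$ has outgoing wires, $v_g$ feeds the root of a binary out-tree with one leaf for each of them. All its thresholds are one.

Each wire becomes an arc from the corresponding out-leaf to the corresponding in-leaf.

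Next, replace each arc $u\to v$ by four new nodes $p_1,\dots,p_4$ and the undirected edges
$$up_1,\quad p_1p_2,\quad p_1p_3,\quad p_2p_4,\quad p_3p_4,\quad p_4v.$$
The node $p_4$ has threshold two, and the other three have threshold one. Property 1 holds by inspection.

The *block* of $g$ consists of its three parts together with the gadgets of all arcs leaving their nodes. The blocks partition the graph, and each has at most $9(2\Delta+1)\le27\Delta$ nodes.

**Property 2.** An active tail activates its whole gadget, so the undirected process activates every node that the directed process does. If a set $S$ of gates activates all gates, then the seeds $\{v_g:g\in S\}$ activate every $v_g$. All out-trees, in-trees and gadgets then become active.

**Property 3.** Given $S'$, let $S$ be the set of gates whose blocks meet $S'$, and let $R$ be the set of gates activated by $S$. Then $|R|\le L|S'|$.

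Form a set $R'$ of nodes of the directed network. For $g\in R$, include all three parts of $g$. For $g\notin R$, include the in-tree nodes that evaluate to true when exactly the wires from $R$ are true. The root of this in-tree is not included, since $R$ does not activate $g$. Thus $R'$ is closed in the directed network.

Let $R''$ consist of $R'$ and all gadgets whose tails lie in $R'$. We check that $R''$ is closed in the undirected network. A node of the directed network outside $R'$ has exactly as many neighbors in $R''$ as it has in-neighbors in $R'$, so it is not activated. In a gadget whose tail is outside $R'$, only $p_4$ can have a neighbor in $R''$. It has at most one such neighbor, and its threshold is two.

The closed set $R''$ contains $S'$, and it lies within the blocks of the gates in $R$ and their successors. Hence $S'$ activates at most $27\Delta(1+\Delta)|R|\le54\Delta^2L|S'|$ nodes. ∎
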